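# A SHORT COMPLEXITY PROOF FOR AN INFEASIBLE INTERIOR-POINT ALGORITHM FOR MONOTONE LINEAR COMPLEMENTARITY PROBLEMS WITH A HYPERBOLIC KERNEL FUNCTION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the iteration bound of Guerdouh, Chikouche and Kheirfam for their infeasible interior-point algorithm for monotone linear complementarity problems (LCPs). We keep their algorithm, their parameters and their hypothesis that the starting point dominates a solution. The proof shows that the feasibility step preserves a one-norm neighborhood of the central path, so that no centering step is ever performed. If $L\ge0$ is the logarithm of the ratio of the initial error to the required accuracy, the algorithm stops within $\lceil 22nL+5/4\rceil$ iterations. This implies the published bound $88nL$ whenever that number is at least $2$. Below $2$, the published bound fails in general.

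*Keywords:* linear complementarity problems, infeasible interior-point method, kernel function, polynomial complexity

*Classification:* 90C51, 90C33

## 1. INTRODUCTION

Monotone LCPs include the optimality conditions of linear optimization (LO) and of convex quadratic programming. Infeasible interior-point methods (IIPMs), which go back to Lustig [7], solve them from a positive point that may violate the linear equations.

In the full-Newton step IIPM of Roos [11] for LO, every feasibility step is followed by a few centering steps. Mansouri et al. [8] carried this scheme over to monotone LCPs. Later, Roos [12] removed the centering steps by means of a sharper proximity lemma. Lešaja and Ozen [6] and Kheirfam [3] extended that improvement to complementarity problems, and Kheirfam [4] treated another direction for LO. Recently, Lee and Yun [5] analyzed a class of directions for $P_*(\kappa)$-LCPs, with centering steps.

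Guerdouh, Chikouche and Kheirfam [2] derive the feasibility step from the kernel function (KF)

$$\psi(t)=\frac{t^2-1}{2}-\int_1^t\frac{\cosh(1)}{\cosh(y)}\,\mathrm dy,\qquad t>0. \tag{1}$$

Their main result [2, Theorem 3.9] bounds the total number of feasibility and centering steps by $88nL$, with $L$ as in (3) below, provided that the starting point dominates a solution. Their proof is the only earlier one known to us. It combines a global inequality for $\psi'$, a continuity argument for positivity and a nonlinear bound on the new proximity. It also takes from [8] the quadratic convergence of the centering steps and the estimates of the search directions.

We prove the theorem from a single invariant, $\|xs/\mu-e\|_1\le 1/12$. After scaling, the new iterate has the form $(m+h,\,m-h)$, with $m$ close to $e$ and $h$ small. It is therefore positive. Its complementarity product is $m^2-h^2$, so one triangle inequality restores the invariant. No analysis of centering steps is needed, and neither is a special proximity lemma of the kind used in [4, 6, 12]. The argument also lowers the leading constant from $88$ to $22$. The bound $88nL$ follows whenever $88nL\ge2$, and Remark 3.5 shows that this restriction is necessary.

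No outside result is used in the proof, but several of its ideas are known.

- The idea of doing without centering steps is due to Roos [12].
- The use of the sum and difference of the scaled directions follows Darvay [1], whose direction corresponds to $m=e$.
- The two comparisons with a solution in Lemma 3.3 are classical for IIPMs; see Mizuno [10], Zhang [15] and Wright [13, Chapter 6]. Versions close to ours appear in [12] and [5, Lemmas 4.4 and 4.6].
- A one-norm estimate of the centrality error of a feasible method occurs in an argument of Karrenbauer reported in [9].

What we add is the contraction property of the KF (1) in Lemma 3.1, and its combination with a one-norm invariant that controls the proximity, the directions and the duality gap at once.

Throughout, $e$ is the all-one vector, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the Euclidean norm, the one-norm and the maximum norm. Products, quotients, inequalities and scalar functions of vectors are taken componentwise. Thus $\|u\|\le\|u\|_1$ and $\|u^2\|_1=\|u\|^2$. Logarithms are natural.

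Section 2 describes the algorithm, Section 3 contains the proof, and Section 4 closes with some remarks.

## 2. PRELIMINARIES

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ satisfy $u^TMu\ge0$ for all $u\in\mathbb R^n$. The monotone LCP asks for a pair $(x,s)$ with

$$(P)\qquad s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0.$$

As in [2, Theorem 3.9], we assume that $\xi_p,\xi_d>0$ and that $(P)$ has a solution $(x^*,s^*)$ with

$$\|x^*\|_\infty\le\xi_p,\qquad \|s^*\|_\infty\le\xi_d. \tag{2}$$

The starting data and the parameters are

$$x^0=\xi_pe,\quad s^0=\xi_de,\quad \mu^0=\xi_p\xi_d,\quad r^0=s^0-Mx^0-q,\quad \theta=\frac1{22n},\quad \tau=\frac1{16}.$$

A nonnegative pair $(x,s)$ is an *$\epsilon$-solution* if $x^Ts\le\epsilon$ and $\|s-Mx-q\|\le\epsilon$. We put

$$R=\max\{(x^0)^Ts^0,\|r^0\|\},\qquad L=\log\frac R\epsilon. \tag{3}$$

We assume $0<\epsilon\le R$, since for $\epsilon>R$ the algorithm takes no step.

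### 2.1. A neighborhood of the central path

For $0<\nu\le1$ and $x,s>0$, write $\mu=\nu\mu^0$ and $v=\sqrt{xs/\mu}$. The central path is given by $s-Mx-q=\nu r^0$ and $v=e$. The algorithm measures proximity to it by

$$\delta(x,s;\mu)=\frac1{\sqrt2}\,\|v^{-1}-v\|.$$

In the analysis we use instead the neighborhood

$$\mathcal N_\nu=\Big\{(x,s):\ x,s>0,\quad s-Mx-q=\nu r^0,\quad \|v^2-e\|_1\le\tfrac1{12}\Big\}.$$

Clearly $(x^0,s^0)\in\mathcal N_1$. The inequality $\|v^2-e\|_1\le\frac1{12}$ gives $\frac{11}{12}\le v_i^2\le\frac{13}{12}$, and hence

$$0.95<v_i<1.05,\qquad \delta(x,s;\mu)^2=\frac12\sum_{i=1}^n\frac{(v_i^2-1)^2}{v_i^2}\le\frac12\cdot\frac{12}{11}\cdot\frac1{144}=\frac1{264}<\tau^2. \tag{4}$$

### 2.2. An iteration of the algorithm

The feasibility step solves

$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=-\mu v\,\psi'(v), \tag{5}$$

and moves to $(x^f,s^f)=(x+\Delta x,\,s+\Delta s)$. For $x,s>0$ this system has a unique solution, because eliminating $\Delta s$ leaves the matrix $M+\operatorname{diag}(s/x)$, whose quadratic form is positive definite. The parameters then become $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$.

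**Algorithm 1** (Guerdouh et al. [2]).

> Start with $(x,s)=(x^0,s^0)$, $\mu=\mu^0$ and $\nu=1$.
>
> While $\max\{x^Ts,\|s-Mx-q\|\}\ge\epsilon$:
>
> 1. Solve (5) and replace $(x,s)$ by $(x^f,s^f)$.
> 2. Replace $(\mu,\nu)$ by $(\mu^+,\nu^+)$.
> 3. While $\delta(x,s;\mu)>\tau$, take a centering step.

Each feasibility step and each centering step counts as one iteration.

**Remark 2.1.** The first equation in (5) is the unscaled feasibility equation of [2, (5)]. The second is the kernel equation of [2, (10)] in unscaled variables. We do not need the form of the centering step, since it will never be taken. The pseudocode in [2] evaluates $\delta$ before updating $\mu$; our proof covers both orders.

### 2.3. The kernel function in the feasibility step

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=-\psi'(v)$. Define

$$\varphi(t)=t-\frac{\psi'(t)}2=\frac12\Big(t+\frac{\cosh(1)}{\cosh(t)}\Big),\qquad m=\varphi(v),\qquad h=\frac{d_x-d_s}2.$$

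Then $d_x+d_s=2(m-v)$, so $v+d_x=m+h$ and $v+d_s=m-h$. Consequently,

$$x^f=\frac xv\,(m+h),\qquad s^f=\frac sv\,(m-h),\qquad x^fs^f=\mu\,(m^2-h^2). \tag{6}$$

## 3. ANALYSIS OF THE ALGORITHM

We first estimate $m$. Next we show that the feasibility step maps $\mathcal N_\nu$ into $\mathcal N_{\nu^+}$ if $h$ is small, and then that $h$ is small. The iteration bound follows by induction.

### 3.1. A technical lemma

**Lemma 3.1.** If $(x,s)\in\mathcal N_\nu$, then

$$m>0.95\,e,\qquad \|m-v\|\le\frac1{20},\qquad \|m^2-e\|_1\le\frac1{88}.$$

*Proof.* Let $t\in[0.95,1.05]\subset[\log2,\log3]$. Then $y=\sinh(t)$ lies in $[\frac34,\frac43]$, so $2\le y+y^{-1}\le\frac{25}{12}$. Since $\frac{37}{24}=1+\frac1{2!}+\frac1{4!}<\cosh(1)<2$, we obtain

$$\varphi'(t)=\frac12\Big(1-\frac{\cosh(1)}{y+y^{-1}}\Big)\in[0,\,0.13].$$

Now $\varphi(1)=1$. By (4) and the mean value theorem, $m_i$ lies between $1$ and $v_i$, and $|m_i-1|\le0.13\,|v_i-1|$. In particular, $m_i>0.95$ and $(m_i+1)/(v_i+1)\le2/1.95$. Therefore

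$$|m_i-v_i|\le|v_i-1|\le\frac{|v_i^2-1|}{1.95},\qquad |m_i^2-1|\le0.13\cdot\frac2{1.95}\,|v_i^2-1|=\frac2{15}\,|v_i^2-1|.$$

Summing over $i$ gives $\|m-v\|_1\le1/23.4$ and $\|m^2-e\|_1\le1/90$. □

### 3.2. Analysis of the feasibility step

**Lemma 3.2.** If $(x,s)\in\mathcal N_\nu$ and $\|h\|\le\frac3{20}$, then

$$(x^f,s^f)\in\mathcal N_{\nu^+}\qquad\text{and}\qquad (x^f)^Ts^f\le\Big(1+\frac\theta4\Big)n\mu.$$

Moreover, $\delta(x^f,s^f;\mu)<\tau$ and $\delta(x^f,s^f;\mu^+)<\tau$.

*Proof.* The first equation of (5) gives $s^f-Mx^f-q=\nu^+r^0$. Since $m_i>0.95>|h_i|$, both $x^f$ and $s^f$ are positive by (6). From (6), Lemma 3.1 and $\|h\|^2\le\frac9{400}<\frac1{44}$, we get

$$\Big\|\frac{x^fs^f}\mu-e\Big\|_1\le\|m^2-e\|_1+\|h\|^2\le\frac1{88}+\frac1{44}=\frac3{88}<\frac1{12}.$$

As $\|\theta e\|_1=\frac1{22}$ and $1-\theta\ge\frac{21}{22}$, it follows that

$$\Big\|\frac{x^fs^f}{\mu^+}-e\Big\|_1=\frac1{1-\theta}\Big\|\frac{x^fs^f}\mu-e+\theta e\Big\|_1\le\frac{22}{21}\Big(\frac3{88}+\frac1{22}\Big)=\frac1{12}.$$

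Thus $(x^f,s^f)\in\mathcal N_{\nu^+}$, and (4) yields both bounds on $\delta$. Finally,

$$(x^f)^Ts^f\le\mu\|m\|^2\le\mu\Big(n+\frac1{88}\Big)=\Big(1+\frac\theta4\Big)n\mu.\qquad □$$

### 3.3. The scaled search directions

**Lemma 3.3.** If (2) holds and $(x,s)\in\mathcal N_\nu$, then $\|h\|\le\frac3{20}$.

*Proof.* Put $\hat x=\nu(x^0-x^*)$ and $\hat s=\nu(s^0-s^*)$, and scale them as

$$a=\theta\,\frac{v\hat x}x,\qquad b=\theta\,\frac{v\hat s}s.$$

All four vectors are nonnegative by (2). Since $q=s^*-Mx^*$, we have

$$\nu r^0=\hat s-M\hat x. \tag{7}$$

We apply the monotonicity of $M$ twice.

First, (5) and (7) give $\Delta s+\theta\hat s=M(\Delta x+\theta\hat x)$. Hence

$$0\le(\Delta x+\theta\hat x)^T(\Delta s+\theta\hat s)=\mu\,(d_x+a)^T(d_s+b).$$

The difference of $d_x+a$ and $d_s+b$ is therefore no longer than their sum, that is, $\|2h+a-b\|\le\|2(m-v)+a+b\|$. The triangle inequality and Lemma 3.1 give

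$$\|h\|\le\|m-v\|+\|a\|+\|b\|\le\frac1{20}+e^T(a+b). \tag{8}$$

Second, let

$$\bar x=x^*+\hat x=(1-\nu)x^*+\nu x^0,\qquad \bar s=s^*+\hat s=(1-\nu)s^*+\nu s^0.$$

Then $\hat x\le\bar x\le\xi_pe$ and $\hat s\le\bar s\le\xi_de$. For each $i$, one of $x_i^*$ and $s_i^*$ vanishes, so $\bar x_i=\nu\xi_p$ or $\bar s_i=\nu\xi_d$. In either case $\bar x_i\bar s_i\le\nu\xi_p\xi_d=\mu$.

By (7), the pairs $(x,s)$ and $(\bar x,\bar s)$ have the same residual $\nu r^0$. Thus $s-\bar s=M(x-\bar x)$, and $(x-\bar x)^T(s-\bar s)\ge0$. Together with $x^Ts=\mu\|v\|^2\le\mu(n+\frac1{12})$, this yields

$$s^T\hat x+x^T\hat s\le s^T\bar x+x^T\bar s\le x^Ts+\bar x^T\bar s\le\Big(2n+\frac1{12}\Big)\mu.$$

Using (4) and $v^2=xs/\mu$, we conclude that

$$0.95\,e^T(a+b)\le v^T(a+b)=\frac\theta\mu\,\big(s^T\hat x+x^T\hat s\big)\le\frac1{22}\Big(2+\frac1{12}\Big)=\frac{25}{264}<0.095.$$

So $e^T(a+b)<\frac1{10}$, and (8) proves the lemma. □

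### 3.4. Iteration bound

**Theorem 3.4.** Suppose that the monotone LCP $(P)$ has a solution with $\|x^*\|_\infty\le\xi_p$ and $\|s^*\|_\infty\le\xi_d$, and let $0<\epsilon\le R$. Then Algorithm 1, with $\theta=\frac1{22n}$ and $\tau=\frac1{16}$, is well defined and takes no centering step. It stops with an $\epsilon$-solution after at most

$$\Big\lceil 22nL+\frac54\Big\rceil\ \le\ \max\Big\{2,\ 88n\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}\epsilon\Big\}$$

iterations.

*Proof.* The starting point lies in $\mathcal N_1$. By Lemmas 3.3 and 3.2, a feasibility step from $\mathcal N_\nu$ ends in $\mathcal N_{\nu^+}$, and the centering loop is skipped. By induction, the $k$-th iterate lies in $\mathcal N_\nu$ with $\nu=(1-\theta)^k$.

For $k\ge1$, the residual of this iterate has norm $(1-\theta)^k\|r^0\|$. By Lemma 3.2, its duality gap is at most $(1+\frac\theta4)(1-\theta)^{k-1}(x^0)^Ts^0$. Both quantities are at most

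$$\Big(1+\frac\theta4\Big)(1-\theta)^{k-1}R<R\exp\Big(-\theta\Big(k-\frac54\Big)\Big).$$

The right-hand side is at most $\epsilon$ once $k\ge22nL+\frac54$, which proves the first bound.

For the second, let $N=\max\{2,\lfloor88nL\rfloor\}$. Then $88nL<N+1$, so $22nL+\frac54<\frac{N+6}4\le N$. Since $N$ is an integer, $\lceil22nL+\frac54\rceil\le N$. □

**Remark 3.5.** The bound in [2, Theorem 3.9] is printed as $88nL$, without the maximum with $2$. This is a matter of rounding, but the maximum cannot be dropped. Take $M=I$, $q=0$ and $\xi_p=\xi_d=1$. Then $r^0=0$ and initially $v=e$, so the first feasibility step is zero. For every $\epsilon<R=n$, at least two iterations are needed, and the printed bound fails whenever $0<88nL<2$. Theorem 3.4 establishes it whenever $88nL\ge2$, in particular for all $\epsilon\le0.97R$.

## 4. CONCLUSIONS AND REMARKS

Under hypothesis (2), the complexity theorem of [2] follows from one derivative estimate, two applications of monotonicity and the triangle inequality. The same argument shows that, for the parameters of [2], the centering loop is never entered and the leading constant of the bound is $22$.

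The proof uses the KF only through $\psi'(1)=0$ and the bound $0\le\varphi'\le0.13$ on $[0.95,1.05]$. Theorem 3.4 therefore holds for every twice differentiable KF with $\psi'(1)=0$ and $1.74\le\psi''\le2$ on that interval, including the function $(1-t)^2$ of Zhang et al. [14]. The behavior of the KF near $t=0$ plays no role.
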